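\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HNN}{\mathcal{H}_{\mathrm{NN}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\mt}{m_{\mathrm{test}}}
\newcommand{\ml}{m_{\mathrm{learn}}}
\newcommand{\mpr}{m_{\mathrm{proper}}}

\title{Testing Deep Neural Networks\\ Is Harder Than Learning Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many random examples are needed to decide whether a given neural network architecture can fit an unknown target? This is the testing versus learning question of Goldreich, Goldwasser and Ron, in the distribution-free setting of PAC learning. It was recently answered for a single neuron, where testing and learning have the same sample complexity.

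We answer it for fully connected ReLU networks, and find that testing needs more examples than learning. Learning to error $\eps$ takes $\Theta(\VC/\eps)$ examples. For every architecture with $W$ parameters, at least three inputs and hidden widths at least $17$, we show that testing takes $\Theta(W\log(1/\eps)/\eps)$ examples once $\eps$ is below an explicit threshold, with constants that do not depend on the depth. For networks of uniform width, under mild size conditions, we obtain the tight bound $\Theta((\VC+W\log(1/\eps))/\eps)$ for all $\eps\le1/4$ when either the depth or the width is bounded. The same bounds hold for proper learning.
\end{abstract}

\section{Introduction}

Before training a model, one would like to know whether the chosen hypothesis class can fit the data at all. \citet{ggr98} formalized this as a testing problem. Given labeled examples from an unknown distribution, a tester must accept if the target function is in the class, and reject if every member of the class has error at least $\eps$. A tester outputs a single bit, so one may hope that it needs far fewer examples than a learner. \citet{kr00} showed that this hope is justified for a special family of neural networks, when the distribution is uniform and the size of the network is tested only loosely.

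Much less is known when the distribution is arbitrary. The cost of learning is then $\Theta(\VC/\eps)$ for every nontrivial class \citep{ehkv89,hanneke16}, but there is no such characterization for testing \citep{fh25}. Research has concentrated on whether testing can save a logarithmic factor over learning. It can for functions of bounded support \citep{gr16,fh25,wang26}, and it cannot for halfspaces \citep{cfhps26}. To our knowledge, no tight bound was known for networks with hidden layers.

We show that for such networks the comparison goes the other way. Deciding whether the architecture fits the target takes more examples than predicting a target that is known to fit, by a factor that tends to infinity as $\eps\to0$. The extra cost is proportional to the number of parameters $W$, which for deep networks is much smaller than the VC dimension.

This does not conflict with the standard reduction from testing to learning, because that reduction needs a \emph{proper} learner, one that outputs a member of the class. Our lower bounds therefore apply to proper learning as well. In detail, we prove the following.

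\begin{itemize}
\item For ReLU networks of any depth, with at least three inputs and hidden widths at least $17$, testing takes $\Theta(W\log(1/\eps)/\eps)$ examples when $\eps$ is small (Theorem~\ref{thm:main}). The tester that accepts exactly when some network fits the sample is optimal, even among testers with two-sided error.

\item The gap appears as soon as there are two neurons. Testing intersections of two halfspaces in $\R^d$ takes $\Theta(d\log(1/\eps)/\eps)$ examples for small $\eps$, compared with $\Theta(d/\eps)$ for one halfspace (Theorem~\ref{thm:two}).

\item For networks of uniform width, we give a lower bound at every accuracy (Theorem~\ref{thm:all}). It yields the tight rate $\Theta((\VC+W\log(1/\eps))/\eps)$ for bounded depth and for bounded width.

\item These rates are also the optimal sample complexity of proper learning (Corollary~\ref{cor:proper}). For small $\eps$, no algorithm that outputs a network of the given architecture is an optimal PAC learner.
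\end{itemize}

\subsection{Traps: errors that can be moved but not removed}

Our hard instances are labeled sets on which every hypothesis must err, although it has great freedom in choosing where. A tester that has not seen almost all of the set cannot rule out that the errors fall on points of probability zero. The following definition records what is needed.

\begin{definition}\label{def:trap}
A {\bf $(K,N)$-trap} for a class $\cH$ is a finite list of labeled examples, divided into a nonempty set of \emph{anchors} and $K$ \emph{groups} of equal size. Each group contains $N$ disjoint subsets, called its \emph{holes}, and all holes have the same size. Two properties are required.
\begin{enumerate}
\item \emph{Errors are forced:} every $h\in\cH$ that is correct on all anchors errs in every group.
\item \emph{Errors are movable:} for every choice of one hole in each group, some $h\in\cH$ is correct on all examples outside the chosen holes.
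\end{enumerate}
\end{definition}

A trap with $N$ of order $1/\eps$, and with $O(N)$ anchors and $O(N)$ examples per group, forces a tester to draw $\Omega(K\log(1/\eps)/\eps)$ examples when $\eps$ is small. Two examples illustrate the definition.
\begin{enumerate}
\item Let $\cH$ consist of the functions on $\{0,1,\dots,N\}$ that are negative at exactly one point of $\{1,\dots,N\}$ and positive elsewhere. Labeling every point positive gives a $(1,N)$-trap with anchor $0$.
\item Halfspaces in $\R^d$ have no trap with $N>d+2$. By Kirchberger's theorem, some $d+2$ examples of the list cannot be fit, and one could choose holes that avoid all of them.
\end{enumerate}
Our main task is to build traps for a prescribed deep architecture, with $K=\Omega(W)$ and $N$ arbitrarily large.

\subsection{Related work}

\paragraph{Distribution-free testing.} \citet{bfh21} proved lower bounds for many classes by reduction from support size estimation. Their method gives at best order $\VC/(\eps\log\VC)$, which is the correct answer for functions of bounded support \citep{gr16,fh25,wang26}. For halfspaces, \citet{cp22} proved a nearly linear lower bound that holds even with queries, and \citet{cfhps26} proved the tight sample bound $\Theta(d/\eps)$. None of these lower bounds exceeds the cost of learning.

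\paragraph{Proper learning.} Any consistent proper learner succeeds with $O(\VC\log(1/\eps)/\eps)$ examples \citep{behw89}, and the logarithm in the underlying $\eps$-net theorem is necessary in general \citep{kpw92}. \citet{bhmz20} showed that its presence in proper learning is governed by the dual Helly number. They also built a class for which proper learning needs $\Omega(\VC\log(1/\eps)/\eps)$ examples. A trap is a product version of their hollow stars, and Lemma~\ref{lem:trap} is a testing version of the coupon collector argument used there. Our contribution is to find this structure in standard networks.

\paragraph{The capacity of ReLU networks.} Our upper bounds use the counting arguments of \citet{gj95} and \citet{bhlm19}. Composing sawtooth functions to produce many oscillations is a standard technique \citep{telgarsky16}. \citet{str18} determined the exact maximum number of linear pieces along a line, and we borrow their device of reversing one unit per layer to attain it. For moderate $\eps$ we use the approximation theorem of \citet{syz22}.

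\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max(z,0)$, and $\mathbf e_j$ is a standard basis vector. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

\subsection{Deep neural networks}

An architecture consists of an input dimension $d=n_0$ and hidden widths $n_1,\dots,n_L$, where $L\ge1$. A network computes
\[
x^0=x,\qquad x^l=[\theta^lx^{l-1}+b^l]_+\in\R^{n_l}\quad(l\in[L]),\qquad f(x)=w^\top x^L+b,
\]
with arbitrary real weights and biases. The entries of $\theta^lx^{l-1}+b^l$ are the \emph{preactivations} of the units in layer $l$. The network labels $x$ by $+1$ if $f(x)>0$ and by $-1$ otherwise, and $\HNN$ is the resulting class of classifiers. We use three size parameters:
\[
W=\sum_{l=1}^L(n_{l-1}+1)n_l+n_L+1,\qquad U=\sum_{l=1}^Ln_l,\qquad M=\prod_{l=1}^L(n_l+1).
\]
Here $W$ counts the parameters and $U$ counts the hidden units, while $M\le2^U$ bounds the number of linear pieces of a network along a line.

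\subsection{Testing and learning}

An algorithm receives independent examples $(x,h^*(x))$, where $x$ is drawn from an unknown distribution $D$ and $h^*$ is an unknown $\pm1$-valued target. The error of $h$ is $\Pr_{x\sim D}[h(x)\ne h^*(x)]$. The target is \emph{$\eps$-far} from $\cH$ if every $h\in\cH$ has error at least $\eps$.

A \emph{tester} accepts if $h^*\in\cH$ and rejects if $h^*$ is $\eps$-far from $\cH$. A \emph{learner} outputs a classifier of error at most $\eps$ whenever $h^*\in\cH$, and it is \emph{proper} if its output always lies in $\cH$. Each must succeed with probability at least $2/3$ for every $D$. Algorithms may be randomized and are computationally unbounded. We denote the smallest sufficient sample sizes by $\mt(\cH,\eps)$, $\ml(\cH,\eps)$ and $\mpr(\cH,\eps)$.

The \emph{consistency tester} accepts if and only if some $h\in\cH$ fits the sample. Its analysis is standard.

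\begin{lemma}\label{lem:upper}
For every architecture with $U\ge2$ and every $\eps\le1/2$, the consistency tester and every consistent proper learner for $\HNN$ succeed with
\[
\frac{CW}{\eps}\,\min\Big\{L\log\frac U\eps,\ \ U+\log\frac1\eps\Big\}
\]
examples. Moreover, $\VC(\HNN)\le CW\min\{L\log U,\ U\}$.
\end{lemma}

The next lemma turns a trap into a lower bound for all testers.

\begin{lemma}\label{lem:trap}
Suppose $\cH$ has a $(K,N)$-trap with $Q$ anchors and groups of size $S$, where $N\ge100K^2$. If $\eps\le1/(2\max\{Q,S\})$, then $\mt(\cH,\eps)\ge\frac12KN\log N$.
\end{lemma}

\section{Testing deep networks: main result}

\begin{theorem}\label{thm:main}
Consider any architecture with $d\ge3$ and $n_1,\dots,n_L\ge17$.
\begin{itemize}
\item If $\eps\le c/(W^2M)$, then $\displaystyle \mt(\HNN,\eps)\ge\frac{cW}{\eps}\log\frac1\eps$.
\item If $\eps\le c/(W^22^U)$, then $\displaystyle \mt(\HNN,\eps)=\Theta\Big(\frac{W}{\eps}\log\frac1\eps\Big)$, with absolute constants.
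\end{itemize}
In particular, $\mt(\HNN,\eps)/\ml(\HNN,\eps)\to\infty$ as $\eps\to0$.
\end{theorem}

When the depth is bounded, the first threshold is an inverse polynomial in $W$, and Lemma~\ref{lem:upper} shows that the lower bound is tight on that whole range. This includes networks with one hidden layer. Larger values of $\eps$ are treated in Section~\ref{sec:all}.

The theorem concerns testing an exact architecture, and some restriction of this kind is necessary. The majority of three consistent hypotheses, trained on independent samples of size $m$, has expected error $O(\VC/m)$ \citep{ahlz24}. Hence $O(\VC/\eps)$ examples distinguish targets in $\HNN$ from targets that are $\eps$-far from all majorities of three networks. A proof of Theorem~\ref{thm:main} must therefore be sensitive to constant factors in the size of the network. Ours accounts for every unit.

\section{Testing networks with two threshold units}\label{sec:two}

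We begin with the simplest case in which the gap appears. A \emph{wedge} is a set $\{x:\ell_1(x)\le0,\ \ell_2(x)\le0\}$, where $\ell_1,\ell_2$ are arbitrary affine functions. Halfspaces and slabs are wedges. Let $\cH_2$ be the class of functions on $\R^d$ that equal $-1$ on a wedge and $+1$ outside it.

\begin{theorem}\label{thm:two}
For $d\ge2$ and $\eps\le c/d^2$, we have $\mt(\cH_2,\eps)=\Theta(d\log(1/\eps)/\eps)$.
\end{theorem}

The reason is that a nonempty wedge in the plane is unbounded. If it contains a cluster of negative points, it must cross any curve of positive points around the cluster, but it can choose where to cross.

We use coordinates $(\xi,\zeta)$ in the plane. The \emph{core} is the vertex set of a regular $17$-gon of circumradius $1/2$ centered at the origin. Fix an integer $B$ such that every triangle spanned by three core points contains a disk of radius $1/B$. For $N\ge2$, the \emph{frame} is the set of points of $B^{-1}\mathbb Z^2$ on the boundary of the square $[-4N,4N]^2$. It has $32BN$ points.

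\paragraph{Proof structure.} The argument has three parts.
\begin{enumerate}
\item \textbf{forced errors:} wedges that cover the core must meet the frame (Lemma~\ref{lem:escape}).
\item \textbf{movable errors:} a strip can cross the frame in any of $N$ disjoint holes (Lemma~\ref{lem:strip}).
\item \textbf{indistinguishability:} copies in $d-1$ planes form a trap, and Lemma~\ref{lem:trap} applies.
\end{enumerate}
We state the first part for eight wedges, since this is the form needed for deep networks.

\begin{lemma}\label{lem:escape}
If a union of at most eight wedges in $\R^2$ contains the core, then it contains a point of the frame.
\end{lemma}

\begin{lemma}\label{lem:strip}
Let $\mathcal U_N=\{3\nu/(4N):\nu\in[N]\}$. For $u\in\mathcal U_N$, the strip $\{|\xi-u\zeta|\le1\}$ contains the core. These $N$ strips meet the frame in pairwise disjoint sets of equal size.
\end{lemma}

\section{Traps in Deep Neural Networks}\label{sec:deep}

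A large ReLU network can easily enclose the core and avoid the frame. To prevent this, we use anchors that occupy all of its units. Write an input as $(t,y)\in\R\times\R^{d-1}$, and call the line $y=0$ the \emph{axis}. A network \emph{alternates} on a sequence of points along a line if consecutive points receive different labels. The anchors demand $M$ label changes, the most that the architecture allows, on the axis and on a few parallel lines. The three parts of the proof are then as follows.
\begin{enumerate}
\item \textbf{forced errors:} near suitable points of the axis, the negative set of any network that fits the anchors is a union of eight wedges (Lemma~\ref{lem:rigid}).
\item \textbf{movable errors:} networks that fit the anchors can still rotate $\Omega(W)$ thin strips independently (Lemma~\ref{lem:flex}).
\item \textbf{indistinguishability:} placing a core and a frame at each strip gives a trap.
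\end{enumerate}
Call an index $a$ \emph{admissible} if $0<a<M$ and $a\not\equiv\pm1\pmod{n_L+1}$.

\begin{lemma}\label{lem:rigid}
Let $n_L\ge2$, $T\ge g>0$ and $r_0>0$. Put $r_l=r_0(g/(4T))^l$ and
\[
Y=\{0\}\cup\{r_l\mathbf e_j:\ 0\le l<L,\ j\in[d-1]\}\subset\R^{d-1}.
\]
Suppose that, for every $y\in Y$, the network $f$ alternates on $M+1$ points of $[0,T]\times\{y\}$. Suppose also that these points on the axis, $t_0<\dots<t_M$, are at least $g$ apart. If $a$ is admissible and $f(t_a,0)\le0$, then on the set
\[
O_a=\{(t,y):\ |t-t_a|\le g/2,\ \|y\|_1\le r_L\}
\]
the region $\{f\le0\}$ coincides with a union of at most eight wedges.
\end{lemma}

\begin{lemma}\label{lem:flex}
Let $d\ge3$, $n_1,\dots,n_L\ge17$ and $T=n_1+1$. There are $g\in(0,1]$ and $K\in[W/1600,W]$, depending only on the architecture, such that for all $r,R>0$ there are networks $f_u$, $u\in[0,1]^K$, with the following properties.
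\begin{enumerate}
\item[(i)] For each $y\in[0,1/20]^{d-1}$, there are $M+1$ points of $[0,T]\times\{y\}$ on which all the $f_u$ alternate with the same labels. These points on the axis, $t_0<\dots<t_M$, are at least $g$ apart.
\item[(ii)] For each $\gamma\in[K]$, there are an admissible index $a$ with $(t_a,0)$ labeled $-1$, and an affine map $\Phi_\gamma:\R^2\to\R^d$ that sends $[-R,R]^2$ into $\{|t-t_a|\le g/2,\ \|y\|_1\le r\}$. For every $u$, the function $f_u\circ\Phi_\gamma$ on $[-R,R]^2$ is a positive multiple of $|\xi-u_\gamma\zeta|-1$.
\end{enumerate}
\end{lemma}

In the construction for Lemma~\ref{lem:flex}, each layer computes a sawtooth whose valleys dip slightly below zero. Small side signals tilt the valleys. The same units pass these signals to the next layer, switching on different signals over different teeth. Each valley of layer $l$ then has $\Omega(n_{l-1})$ copies with independent tilts, which gives $\Omega(W)$ strips in total.

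\section{All Accuracies and Proper Learning}\label{sec:all}

For large $\eps$, the cost of testing comes from the ability of a network to store tables of bits. Taking the product of entries from two tables makes the labels look random until the sample is about as large as the tables.

\begin{lemma}\label{lem:xor}
Suppose all hidden widths equal $k$, with $k,L\ge C$ and $d\ge2$. Then $\VC(\HNN)\ge ck^2L^2\log k$, and $\mt(\HNN,\eps)\ge ck^2L^2\log k/\eps$ for all $\eps\le1/4$.
\end{lemma}

This bound dominates $W\log(1/\eps)/\eps$ on the range that Theorem~\ref{thm:main} leaves out, so the two results combine.

\begin{theorem}\label{thm:all}
Suppose all hidden widths equal $k$, with $k,L\ge C$ and $3\le d\le kL$. For all $\eps\le1/4$,
\begin{equation}\label{eq:all}
\mt(\HNN,\eps)\ge\frac{cW}{\eps}\Big(L\log k+\log\frac1\eps\Big).
\end{equation}
Moreover,
\[
\mt(\HNN,\eps)=\Theta\left(\frac{\VC(\HNN)+W\log(1/\eps)}{\eps}\right)
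\]
in each of the following cases:
\begin{itemize}
\item $L=O(1)$, where the rate is $W\log(W/\eps)/\eps$;
\item $k=O(1)$, where the rate is $W(W+\log(1/\eps))/\eps$;
\item $L$ and $1/\eps$ are at most $k^{O(1)}$, where the rate is $WL\log k/\eps$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:proper}
After adjusting the absolute constants and halving the thresholds on $\eps$, Theorems~\ref{thm:main}, \ref{thm:two} and~\ref{thm:all} hold with $\mpr$ in place of $\mt$.
\end{corollary}

\section{Conclusion and Future Work}

Under an arbitrary distribution, testing a fully connected ReLU architecture is no shortcut to model selection. In every regime where our bounds match, it costs as much as proper learning, and at high accuracy it costs more than prediction. The excess is determined by the number of parameters.

Some cases remain open. When depth and width are both unbounded, our bounds match for small $\eps$ and in the third case of Theorem~\ref{thm:all}, but can differ by a factor of order $\min\{L,k\}$ elsewhere. Does the formula of Theorem~\ref{thm:all} hold throughout? Our construction also does not cover inputs of dimension one or two, widths below $17$, or testers that may query the target.

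\appendix

\section{Details for Section \ref{sec:prelim}}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
We use Warren's bound in the form given by \citet{gj95}: $P\ge W$ polynomials of degree at most $\Delta$ in $W$ real variables have at most $(8e\Delta P/W)^W$ sign vectors in $\{-,0,+\}^P$. Let $\Pi(m)$ be the largest number of labelings of $m$ points by $\HNN$, and let $m\ge W$.

Once the signs of the preactivations in earlier layers are fixed at all $m$ points, the preactivations of the next layer are polynomials of degree at most $L+1$ in the parameters. We can apply Warren's bound layer by layer, treating the output as layer $L+1$. Alternatively, we can apply it once to the polynomials arising from all $2^U$ activation patterns at all $m$ points. These give
\begin{equation}\label{eq:growth}
\Pi(m)\le\Big(\frac{8e(L+1)Um}{W}\Big)^{W(L+1)},\qquad
\Pi(m)\le\Big(\frac{8e(L+1)(U+1)2^Um}{W}\Big)^{W}.
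\end{equation}
Since $L\le U$, comparing with $2^m$ yields the VC bound.

For any target and $m\ge8/\eps$, the probability that some hypothesis of error at least $\eps$ fits the sample is at most $2\Pi(2m)2^{-\eps m/2}$ \citep{behw89}. By \eqref{eq:growth}, this is below $1/3$ at the stated sample size. Outside this event, the consistency tester and every consistent proper learner succeed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trap}]
Since $N\ge3$, any two entries of the list avoid some choice of holes, so a single hypothesis fits both. Thus no point has two different labels, and the labels extend to a target function. The list may repeat a point. We let the tester see which entry was drawn, which can only help it.

Let $P_0$ give mass $1/(2Q)$ to each anchor and $1/(2KS)$ to each other entry. Every hypothesis errs on an anchor or in every group, so its error under $P_0$ is at least $\min\{1/(2Q),1/(2S)\}\ge\eps$. The tester must reject $P_0$.

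For a choice of holes $\nu\in[N]^K$, obtain $P_\nu$ from $P_0$ by spreading the mass of each group uniformly over the complement of its chosen hole. Some hypothesis fits the whole support of $P_\nu$, so the tester must accept $P_\nu$.

Let $p\le1/N$ be the fraction of a group that one hole occupies, and let $\rho_\nu=P_\nu/P_0$. On the anchors, $\rho_\nu=1$. The average of $\rho_\nu\rho_{\nu'}$ over group $\gamma$ is $1/(1-p)\le1+2/N$ if $\nu_\gamma=\nu'_\gamma$, and is $(1-2p)/(1-p)^2\le1$ otherwise. Hence
\[
\E_{P_0}[\rho_\nu\rho_{\nu'}]\le1+\frac{X}{KN},\qquad X=|\{\gamma:\nu_\gamma=\nu'_\gamma\}|.
\]
For independent uniform $\nu,\nu'$, the variable $X$ is binomial with parameters $K$ and $1/N$. If $m\le\frac12KN\log N$, then
\[
1+\chi^2\big(\E_\nu P_\nu^{\otimes m}\,\big\|\,P_0^{\otimes m}\big)
=\E_{\nu,\nu'}\big(\E_{P_0}[\rho_\nu\rho_{\nu'}]\big)^m
\le\E N^{X/2}\le\Big(1+\frac1{\sqrt N}\Big)^K\le e^{1/10}.
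\]
The total variation distance between the two sample distributions is therefore at most $\frac12\sqrt{e^{1/10}-1}<\frac13$. No tester can accept one with probability $2/3$ and reject the other with probability $2/3$.
\end{proof}

\section{Proofs for Section \ref{sec:two}}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Since $\VC(\cH_2)=O(d)$, the upper bound follows from the Sauer--Shelah lemma and the bound of \citet{behw89} used above.

For the lower bound, put $N=\lfloor1/(64B\eps)\rfloor$ and $K=d-1$. For each $j\in\{2,\dots,d\}$, embed the plane by $(\xi,\zeta)\mapsto\xi\mathbf e_1+\zeta\mathbf e_j$. The anchors are the embedded cores, labeled $-1$. The groups are the embedded frames, labeled $+1$, with the holes given by Lemma~\ref{lem:strip}.

The restriction of a wedge to a plane is a wedge, so errors are forced by Lemma~\ref{lem:escape}. For any $u_2,\dots,u_d\in\mathcal U_N$, the slab $\{|x_1-\sum_{j\ge2}u_jx_j|\le1\}$ is a wedge that meets the $j$th plane in the strip with parameter $u_j$. Hence errors are movable. If $\eps\le c/d^2$, then $N\ge100K^2$, and both $Q=17K$ and $S=32BN$ are at most $1/(2\eps)$. Lemma~\ref{lem:trap} completes the proof.
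\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:escape}]
One of the wedges contains three of the $17$ core points. By convexity it contains a disk of radius $1/B$ whose center is inside the square. Let $\ell_1,\ell_2$ define this wedge. Choose a nonzero direction along which $\ell_1$ is constant, and orient it so that $\ell_2$ does not increase. The disk stays in the wedge when it is moved in this direction. Once its center reaches the boundary of the square, it contains a frame point.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:strip}]
Let $u=3\nu/(4N)$, so that $0<u\le3/4$. On the core, $|\xi-u\zeta|\le\frac12\sqrt{1+u^2}<1$. On the sides $\xi=\pm4N$ of the square, $|\xi-u\zeta|\ge N>1$. On the side $\zeta=\pm4N$, the strip is the interval $|\xi\mp3\nu|\le1$. This interval lies within the side and contains $2B+1$ frame points. Different values of $\nu$ give disjoint intervals.
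\end{proof}

\section{Proofs for Section \ref{sec:deep}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $T,g,K$ from Lemma~\ref{lem:flex}, and define $r_l$ and $Y$ as in Lemma~\ref{lem:rigid} with $r_0=1/20$. Then $Y\subset[0,1/20]^{d-1}$. Put $N=\lfloor1/(64B\eps)\rfloor$, and apply Lemma~\ref{lem:flex} with $r=r_L$ and $R=4N$.

There are two kinds of anchors. The first are the $M+1$ alternately labeled points from part (i) on each line $y\in Y$. The second are the images of the core under $\Phi_1,\dots,\Phi_K$, labeled $-1$. Group $\gamma$ is the image of the frame under $\Phi_\gamma$, labeled $+1$, with the holes given by Lemma~\ref{lem:strip}.

For $u\in\mathcal U_N^K$, the network $f_u$ fits all anchors, and in group $\gamma$ it errs exactly on the hole with parameter $u_\gamma$. Hence errors are movable.

Now let $f$ be any network of the architecture that fits the anchors. It satisfies the hypotheses of Lemma~\ref{lem:rigid}, and $\Phi_\gamma$ maps the square into a set $O_a$ to which that lemma applies. Affine preimages of wedges are wedges. So on the square, $\{f\circ\Phi_\gamma\le0\}$ coincides with a union of at most eight wedges. This union contains the core, and by Lemma~\ref{lem:escape} it contains a frame point. Hence errors are forced.

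This $(K,N)$-trap has $S=32BN\le1/(2\eps)$ and $Q\le(M+1)Ld+17K\le19W^2M$. If $\eps\le c/(W^2M)$, then $Q\le1/(2\eps)$ and $N\ge100K^2$. Lemma~\ref{lem:trap} and $K\ge W/1600$ give the first claim. If $\eps\le c/(W^22^U)$, then also $U\le C\log(1/\eps)$, and Lemma~\ref{lem:upper} gives the matching upper bound. The last claim follows from $\ml=O(\VC/\eps)$ \citep{hanneke16}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
\emph{Structure along one line.} Fix $y$, and define cells on the line $\R\times\{y\}$ recursively. The whole line is the only cell of level $0$. On each cell of level $l-1$, every preactivation of layer $l$ is affine. If it changes sign at an interior point of the cell, call that point a \emph{breakpoint} of the unit. Cutting at these breakpoints gives the cells of level $l$. Each cell splits into at most $n_l+1$ cells, so there are at most $M$ cells of level $L$, and $f$ is affine on each of them.

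Suppose $f$ alternates on $t_0<\dots<t_M$ along this line. Each interval $(t_{b-1},t_b)$ contains an interior point of a level-$L$ cell on which the slope of $f$ has the sign of $f(t_b)-f(t_{b-1})$. These signs are nonzero and alternate, so the $M$ points lie in $M$ different cells. The count above is therefore tight at every level. Write $\kappa_1<\dots<\kappa_{M-1}$ for all the breakpoints. We obtain the following facts.
\begin{enumerate}
\item[(a)] Each unit of layer $l$ has exactly one breakpoint in each cell of level $l-1$, and no two units share a breakpoint.
\item[(b)] The breakpoint $\kappa_b$ belongs to a layer $l<L$ if and only if $n_L+1$ divides $b$.
\item[(c)] We have $t_{b-1}<\kappa_b<t_{b+1}$. If $t_b$ is labeled $+1$, the slope of $f$ changes from positive to negative at $\kappa_b$.
\end{enumerate}
These facts hold on every line $y\in Y$. In particular, all breakpoints on these lines lie in $[0,T]$. From now on, $t_b$ and $\kappa_b$ refer to the axis.

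\emph{Extending the breakpoints off the axis.} We show by induction on $l$ that each breakpoint $\kappa_b$ of layer $l$ extends to an affine function $\kappa_b(y)$ with $\kappa_b(0)=\kappa_b$ and
\begin{equation}\label{eq:tilt}
|\kappa_b(y)-\kappa_b|\le g/4\qquad\text{whenever }\|y\|_1\le r_l.
\end{equation}
For $l<L$ the induction also gives the following. On every line with $\|y\|_1\le r_l$, the breakpoints of layers $1,\dots,l$ are exactly the corresponding values $\kappa_b(y)$, in the same order as on the axis. Their graphs cut the cylinder $\{\|y\|_1\le r_l\}$ into closed \emph{prisms} of level $l$, and the output of layer $l$ is affine on each prism. For $l=0$ this holds with a single prism.

Assume the statement for $l-1$. On a prism of level $l-1$, the preactivation of a unit in layer $l$ is affine. By (a) on the axis, it has the form
\begin{equation}\label{eq:pre}
\lambda\,(t-\kappa_b(y)),\qquad\lambda\ne0,
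\end{equation}
where $\kappa_b(\cdot)$ is affine and extends the breakpoint of the unit in that prism. By (a) on the line $y=r_{l-1}\mathbf e_j$, the unit also has a breakpoint on this line inside the prism. That breakpoint must be $\kappa_b(r_{l-1}\mathbf e_j)$, so this number lies in $[0,T]$. Since this holds for all $j$, we get $|\kappa_b(y)-\kappa_b|\le T\|y\|_1/r_{l-1}$, which proves \eqref{eq:tilt}.

Let $l<L$. By (b), the indices of breakpoints from layers $1,\dots,l$ differ by at least three. By (c), $\kappa_{b+3}-\kappa_b>t_{b+2}-t_{b+1}\ge g$. Thus \eqref{eq:tilt} shows that these breakpoints keep their order for $\|y\|_1\le r_l$. In particular, each new one stays inside its cell of level $l-1$. By \eqref{eq:pre}, no preactivation of layer $l$ changes sign within a prism of level $l$. This completes the induction.

\emph{The network on $O_a$.} If $|b-a|\ge2$, then $|\kappa_b-t_a|>g$ by (c), so the graph of $\kappa_b(\cdot)$ misses $O_a$ by \eqref{eq:tilt}. Let $A^-,A,A^+$ be the units that own $\kappa_{a-1},\kappa_a,\kappa_{a+1}$; the units $A^-$ and $A^+$ may coincide. By \eqref{eq:pre}, the preactivation of any other unit has no zero in the connected set $O_a$. On $O_a$, every other unit therefore acts as the identity or as zero.

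Since $a$ is admissible, (b) shows that $A^-$ and $A^+$ are in the last hidden layer. The points $t_{a\pm1}$ are labeled $+1$, so the slope of $f$ decreases at $\kappa_{a\pm1}$. At a breakpoint of the last hidden layer, the slope changes by the output weight of the unit times $|\lambda|$. Hence $A^-$ and $A^+$ have negative output weights.

Let $p$ be the preactivation of $A$. It is affine on $O_a$, because $A^\pm$ do not feed into $A$. Call a function \emph{simple} if it is an affine function plus a multiple of $[p]_+$. On $O_a$, the preactivations of $A^\pm$ are simple, and so is $f$ with the contributions of $A^\pm$ removed. For $w<0$ we have $w[z]_+=\min\{0,wz\}$. It follows that $f$ is a minimum of at most four simple functions on $O_a$.

A simple function is the maximum or the minimum of two affine functions. The set where it is nonpositive is thus one wedge or a union of two halfspaces. So $\{f\le0\}$ coincides on $O_a$ with a union of at most eight wedges.
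\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flex}]
Put $q_0=\lfloor(d-1)/2\rfloor$, $q_l=\lfloor(n_l-5)/12\rfloor$ for $l\in[L]$, and $K=\sum_{l=1}^Lq_{l-1}q_l$. We have $q_l\ge n_l/28$ for all $l\ge0$ and $W\le2\sum_ln_{l-1}n_l$, so $W/1600\le K\le W$. Index the coordinates of $u$ by triples $(l,I,J)$ with $l\in[L]$, $I\in[q_l]$ and $J\in[q_{l-1}]$. Throughout the proof, inputs satisfy $\|y\|_\infty\le1/20$.

\emph{Definition of the networks.} Layer $l$ receives a number $s_l$ and \emph{signals} $\phi_{l,j}^\pm$ for $j\in[q_{l-1}]$. For the first layer these are
\[
s_1=t,\qquad\phi^+_{1,j}=y_{2j-1},\qquad\phi^-_{1,j}=y_{2j}.
\]
The layer has two scales, $0<\eta_l\le1/20$ and $0<\omega_l\le1/(q_{l-1}+1)$, which are chosen below. While describing one layer, we drop the subscript $l$ from $s,\phi,\eta,\omega$ and $n$.

For $I\in[q_l]$, let $v_{I,0}=0$ and $v_{I,J}=\omega(J+u_{l,I,J})$. These numbers are nondecreasing in $J$ and at most $1$. Define offsets
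\begin{align*}
\delta_{12I-6}&=\eta+\phi_1^+, &\delta_{12I+1}&=\eta+\textstyle\sum_j(v_{I,j}-v_{I,j-1})\,\phi_j^-,\\
\delta_{12I-2}&=\eta+\phi_1^-, &\delta_{12I+2}&=\eta+\textstyle\sum_j(v_{I,j}-v_{I,j-1})\,\phi_j^+,
\end{align*}
and $\delta_i=\eta$ for all other $i\in[n]$. Let
\[
p_1=s-1+\frac\eta3,\qquad p_i=s-i-(-1)^i\,\frac{\delta_i-\delta_{i-1}}2\quad(2\le i\le n),
\]
and set
\[
\sigma_l=2s-1-3[p_1]_++2\sum_{i=2}^n(-1)^i[p_i]_+,\qquad
\psi_i=[p_{i-1}]_+-[p_i]_+-[p_{i+1}]_++[p_{i+2}]_+.
\]
If $l<L$, the next layer receives
\[
s_{l+1}=\tfrac12+(2n_{l+1}+2)\sigma_l,\qquad\phi^+_{l+1,I}=\frac{\psi_{12I-6}}{40},\qquad\phi^-_{l+1,I}=\frac{\psi_{12I-2}}{40}.
\]
The output is $f_u=\sigma_L$.

This is a network of the given architecture. Unit $i\ne3$ computes $[p_i]_+$, and unit $3$ computes $[3-s]_+$. Since $p_3=s-3$, we have $2s-1-2[p_3]_+=5-2[3-s]_+$. Hence $\sigma_l$ is an affine function of the outputs of the $n$ units. So are the outgoing signals, which do not involve unit $3$.

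\emph{Behavior of the signals.} Let $(i,\phi)$ be $(12I-6,\phi_1^+)$ or $(12I-2,\phi_1^-)$. The offsets with indices $i\pm1$ and $i\pm2$ all equal $\eta$, so
\[
\psi_i=[s-i+1]_+-[s-i-\phi/2]_+-[s-i-1-\phi/2]_++[s-i-2]_+.
\]
This lies in $[0,1]$ when $\phi=0$, and it is nondecreasing and $1$-Lipschitz in $\phi$. By induction on the layer, all signals have absolute value at most $1/20$, and they are all nonnegative when $y\ge0$ coordinatewise. Consequently,
\begin{equation}\label{eq:offsets}
|\delta_i|\le1/10\ \text{ always},\qquad\delta_i\ge\eta\ \text{ when }y\ge0.
\end{equation}
The formula also shows that $\psi_i=0$ for $s\le i-1$, and that $\psi_i=\phi$ for $s\ge i+2$.

\emph{Behavior of the sawtooth.} By \eqref{eq:offsets}, $p_i$ changes sign within $1/10$ of $s=i$. So the positive $p_i$ always form an initial segment $p_1,\dots,p_i$, and the sum defining $\sigma_l$ telescopes to
\begin{equation}\label{eq:saw}
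\sigma_l=\begin{cases}2s-1&\text{if }i=0,\\ i+1-s-\delta_i&\text{if $i$ is odd},\\ s-i-\delta_i&\text{if $i\ge2$ is even.}\end{cases}
\end{equation}
In particular, $\sigma_l=2s-1$ for $s\le3/4$, and $\sigma_l\ge1/2$ when $s$ is within $1/10$ of an odd $i\in[n]$. When $s$ is within $1/2$ of an even $i\in[n]$,
\begin{equation}\label{eq:valley}
\sigma_l=\max\{i-s-\delta_{i-1},\ s-i-\delta_i\}.
\end{equation}

For $J\in[q_l]$, call $[12J+4,12J+5]$ the $J$th \emph{corridor} of the layer. The offsets with indices $12J+3,12J+4,12J+5$ equal $\eta$. Therefore, when $l<L$ and $s_l$ lies in this corridor,
\begin{equation}\label{eq:corridor}
\sigma_l=s_l-(12J+4)-\eta_l,\qquad\phi^\pm_{l+1,j}=\frac{\phi^\pm_{l,1}}{40}\,\mathbf 1\{j\le J\}.
\end{equation}

\emph{Choice of scales.} The \emph{reference network} is defined by the same formulas with every $v_{I,J}$ replaced by zero. Each layer is a Lipschitz map of $(s,\phi)$, with a constant bounded in terms of the architecture alone. For fixed inputs to layer $j$, replacing its $v_{I,J}$ by zero changes each offset by at most $(q_{j-1}+1)\omega_j/20$. So there is $\Lambda\ge1$, depending only on the architecture, with two properties. In the reference network, each $s_l$ is $\Lambda$-Lipschitz in $t$. In $f_u$, each $s_l$ differs from its reference value by at most $\Lambda\max_{j<l}\omega_j$, with no difference when $l=1$. Put $g=1/(2\Lambda)$.

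Choose the scales in the order $\omega_L,\eta_L,\omega_{L-1},\eta_{L-1},\dots,\omega_1,\eta_1$. Take $\omega_j$ so small that $\Lambda\omega_j<\eta_l$ for all $l>j$. Then, for every $u$,
\begin{equation}\label{eq:dev}
s_l\text{ differs from its reference value by less than }\eta_l.
\end{equation}
Take $\eta_l$ small enough in terms of $\omega_l$, $r$, $R$ and the architecture, as specified in the proof of (ii).

\emph{Proof of (i).} Fix $y\ge0$. We construct the points in stages, starting at stage $0$ with $t=0$ and $t=T$. The invariant after stage $l-1$ is that, for every $u$ and for the reference network, the values of $s_l$ at the current points are alternately below $1/2$ and at least $n_l+1$, starting below $1/2$. This holds after stage $0$.

At stage $l$, insert $n_l$ points between each pair of consecutive points. Choose them so that the reference values of $s_l$ are $1,2,\dots,n_l$, in order from the endpoint where $s_l<1/2$. This is possible by the intermediate value theorem.

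Consider any $u$, or the reference network. At an inserted point with odd value $i$, \eqref{eq:dev} gives $\sigma_l\ge1/2$. At one with even value $i$, \eqref{eq:offsets}, \eqref{eq:valley} and \eqref{eq:dev} give $\sigma_l\le|s_l-i|-\eta_l<0$. At an old point with $s_l<1/2$, we have $\sigma_l<0$. At an old point with $s_l\ge n_l+1$, \eqref{eq:saw} gives $\sigma_l\ge1/2$ if $n_l$ is even and $\sigma_l<0$ if $n_l$ is odd.

Thus the values of $\sigma_l$ at the current points are alternately negative and at least $1/2$, starting with a negative value. For $l<L$, this restores the invariant by the definition of $s_{l+1}$. After stage $L$ there are $M+1$ points on which every $f_u$ alternates with the same labels. The reference values of $s_L$ at consecutive points differ by at least $1/2$, so the points are at least $g$ apart.

\emph{Proof of (ii).} Fix $\gamma=(l,I,J)$ and put $i=12I+2$. Select the first corridor in each of the layers $1,\dots,l-2$, and the $J$th corridor in layer $l-1$. If $l=1$, nothing is selected.

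By \eqref{eq:corridor}, while $s_j$ crosses a corridor, $s_{j+1}$ increases affinely from below $1/2$ to above $n_{j+1}+1$, independently of $u$ and $y$. We therefore get nested intervals $[0,T]=E_0\supset E_1\supset\dots\supset E_{l-1}$ of values of $t$, where $E_j$ is the part of $E_{j-1}$ on which $s_j$ lies in the selected corridor. On $E_j$, the function $s_{j+1}$ is affine and increasing. In particular, on $E_{l-1}$ we have
\[
s_l=i+\alpha(t-t^*),\qquad\alpha=\prod_{j=2}^l(2n_j+2),
\]
for a unique $t^*$, and $E_{l-1}$ contains every $t$ with $|t-t^*|\le1/(2\alpha)$.

By induction on $j$, the endpoints of $E_j$ are consecutive points of stage $j$ on the axis. Indeed, $s_j$ is strictly increasing on $E_{j-1}$, so the points inserted there are uniquely determined. Hence $t^*$ is inserted at stage $l$, and $t^*=t_a$ for some $0<a<M$. If $l<L$, then $a\equiv0\pmod{n_L+1}$. If $l=L$, then $a\equiv i\pmod{n_L+1}$ with $14\le i\le n_L-3$. In both cases $a$ is admissible. Since $i$ is even, $\sigma_l<0$ at $(t^*,0)$. Negative values stay negative in later layers, so the label is $-1$.

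Consider the plane of inputs $(t,z\mathbf b)$ with $t,z\in\R$, where $\mathbf b=\sum_{j\le J}(\mathbf e_{2j-1}-\mathbf e_{2j})$ if $l=1$, and $\mathbf b=\mathbf e_1-\mathbf e_2$ if $l\ge2$. Let $|t-t^*|\le1/(2\alpha)$ and $|z|\le1/20$, and put $z'=40^{1-l}z$. Then
\[
\phi^\pm_{l,j}=\pm z'\,\mathbf 1\{j\le J\},
\]
by definition if $l=1$ and by \eqref{eq:corridor} otherwise. The sums in the offsets telescope, giving $\delta_{i-1}=\eta_l-v_{I,J}z'$ and $\delta_i=\eta_l+v_{I,J}z'$. Introduce affine coordinates on this plane by
\[
\zeta=\frac{\omega_lz'}{\eta_l},\qquad\xi=\frac{\alpha(t-t^*)}{\eta_l}-J\zeta,
\]
and let $\Phi_\gamma(\xi,\zeta)$ be the corresponding input. This map does not depend on $u$. By \eqref{eq:valley},
\[
\sigma_l=|s_l-i-v_{I,J}z'|-\eta_l=\eta_l\big(|\xi-u_\gamma\zeta|-1\big).
\]

On $[-R,R]^2$ we have $|t-t^*|\le(J+1)R\eta_l/\alpha$ and $|z|\le40^{l-1}R\eta_l/\omega_l$. For small $\eta_l$, the image of the square therefore satisfies the restrictions on $t$ and $z$ above, and lies in $\{|t-t_a|\le g/2,\ \|y\|_1\le r\}$. On this image, $\sigma_l\le2R\eta_l$. So for small $\eta_l$, every later layer $j$ has $s_j\le3/4$ and hence $\sigma_j=(4n_j+4)\sigma_{j-1}$. It follows that $f_u\circ\Phi_\gamma$ is a positive multiple of $|\xi-u_\gamma\zeta|-1$.

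These finitely many conditions on $\eta_l$ involve only $\omega_l$, $r$, $R$ and the architecture. They are thus compatible with the order in which the scales were chosen.
\end{proof}

\section{Proofs for Section \ref{sec:all}}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Here $W=\Theta(k^2L)$, $U=kL$ and $M=(k+1)^L$. Lemma~\ref{lem:xor} gives $\mt\ge cWL\log k/\eps$. If $\eps$ is below the first threshold of Theorem~\ref{thm:main}, that theorem gives $\mt\ge cW\log(1/\eps)/\eps$. Otherwise $\log(1/\eps)\le CL\log k$, and the same bound follows from Lemma~\ref{lem:xor}. Averaging the two bounds proves \eqref{eq:all}.

In the first and third cases, the first bound of Lemma~\ref{lem:upper} matches \eqref{eq:all}. In the second case, $W=\Theta(L)=\Theta(U)$ and the second bound matches it. In all three cases, Lemmas~\ref{lem:upper} and~\ref{lem:xor} give $\VC(\HNN)=\Theta(WL\log k)$.
\end{proof}

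\begin{proof}[Proof of Lemma \ref{lem:xor}]
We use the following case of the main theorem of \citet{syz22}. For $k',L'\ge C$, every $1$-Lipschitz function on $[0,1]$ is within $C/(k'^2L'^2\log k')$, in the uniform norm, of a ReLU network of width at most $k'$ with at most $L'$ hidden layers. Shallower networks can be padded using $z=[z]_+-[-z]_+$.

Let $V=\lfloor ck^2L^2\log k\rfloor$. For $\beta\in\{\pm1\}^{\{0,\dots,V\}}$, the piecewise linear function with value $\beta_i/(2V)$ at $i/V$ is $1$-Lipschitz. If $c$ is small, there is thus a network $F_\beta$ of width $\lfloor k/2\rfloor$ with $L-1$ hidden layers such that $\beta_iF_\beta(i/V)>0$ for all $i$. This proves the VC bound. With one more hidden layer we can compute
\[
|F_\beta(x_1)+F_{\beta'}(x_2)|-|F_\beta(x_1)-F_{\beta'}(x_2)|,
\]
which gives the label $\beta_i\beta'_j$ to the point $(i/V,j/V,0,\dots,0)$.

Let $D$ put mass $1-4\eps$ on the origin, and mass $4\eps/V^2$ on each of the grid points with $(i,j)\in[V]^2$. We compare two random targets, both of which label the origin $+1$. The first is the network above, with $\beta_0=\beta'_0=1$ and all other signs independent and uniform. The second gives independent uniform labels to the $V^2$ grid points.

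On the plane of the grid, a network has only $O(k^2L)$ relevant parameters. By \eqref{eq:growth}, $\HNN$ induces at most $\exp(Ck^2L^2\log(kL))$ labelings of the grid. By Hoeffding's inequality, each of them agrees with the second target on more than $3/4$ of the grid with probability at most $e^{-V^2/8}$. For large $k$ and $L$, the second target is therefore $\eps$-far from $\HNN$ with probability at least $0.99$.

View the distinct sampled grid points as edges of a bipartite graph with $V$ vertices on each side. If this graph is a forest, their labels are independent and uniform under both targets. There are at most $V^{2j}$ possible cycles of length $2j$, and each appears among $m$ examples with probability at most $(4\eps m/V^2)^{2j}$. For $m\le V/(16\eps)$, the probability of a cycle is at most $\sum_{j\ge2}4^{-2j}<0.01$. The acceptance probabilities under the two targets then differ by less than $0.01$. A tester would make them differ by at least $1/3-0.01$, so it needs more than $V/(16\eps)$ examples.
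\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:proper}]
The upper bounds hold for every consistent proper learner. For the lower bounds we use the reduction of \citet{ggr98}. Run a proper learner twice with accuracy $\eps/2$, and evaluate both outputs on $C/\eps$ fresh examples. Accept if one of them has empirical error at most $3\eps/4$.

If the target is in $\cH$, then with probability at least $8/9$ one output has error at most $\eps/2$. If the target is $\eps$-far, both outputs have error at least $\eps$. Chernoff bounds now give
\[
\mt(\cH,\eps)\le2\,\mpr(\cH,\eps/2)+C/\eps.
\]
The last term is at most half of the relevant lower bound once $\eps$ is small enough in Theorems~\ref{thm:main} and~\ref{thm:two}, or once $k$ and $L$ are large enough in Theorem~\ref{thm:all}.
\end{proof}

\end{document}
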